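# Rank Reduction of Correlation Matrices by Time Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** A model with $d$ Brownian factors and constant loadings can only carry a correlation matrix of rank at most $d$. We let the loadings move in time, keep every instantaneous volatility exact, and ask how many factors then reproduce a full-rank model. The answer is the least $d$ for which the correlation matrix $R$ is an average of correlation matrices of rank at most $d$. Discretely monitored derivatives are then priced exactly if the drift does not depend on the state. In the LIBOR market model, prices of bounded, uniformly continuous payoffs converge as the loadings switch faster. We prove three bounds on the number of factors that do not involve the size of $R$. One factor suffices if $R$ is positive definite with nonnegative partial correlations. If all blocks above the diagonal have rank at most $p$, then $p+1$ factors suffice, and this is sharp. If the entrywise square and cube of $R$ are at most $\kappa R$ in the semidefinite order, then $35\kappa$ factors suffice, and this is sharp up to the constant. Consequently, a fixed number of factors matches, on every maturity grid, any nondegenerate correlation surface that is twice continuously differentiable up to the diagonal and has a kink along it. Without the kink this fails, even for totally positive surfaces.

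**Key words:** rank, correlation matrix, LIBOR market model, partial correlation, cut polytope

**JEL Classification:** G13

## 1 Introduction

This paper is about the number of Brownian factors needed to price a derivative on many correlated rates. A Bermudan swaption, for example, may depend on dozens of forward LIBOR rates. Let $z$ be the vector of the logarithms of $n$ such rates, $D$ the diagonal matrix of their volatilities and $R=(r_{ij})$ their correlation matrix. The *full model* is

$$
dz=b(z,R)\,dt+D\,d\tilde w,\qquad d\langle \tilde w_i,\tilde w_j\rangle=r_{ij}\,dt, \tag{1}
$$

where the drift $b$ is fixed by absence of arbitrage.

Call an $n\times d$ matrix $X$ with unit rows $x_1,\dots,x_n$ a *configuration*. A $d$-factor model with the same volatilities has the form

$$
dz=b\big(z,X(t)X(t)^T\big)\,dt+D\,X(t)\,dw, \tag{2}
$$

where $w$ is a standard Brownian motion in $\mathbb R^d$ and each $X(t)$ is a configuration. The unit rows preserve the volatilities, and with them the caplet prices.

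Pietersz & Groenen (2004) take $X$ constant and use majorization to bring $XX^T$ close to $R$. When $R$ has full rank and $d<n$, an error remains however well the optimization is done. The pricing problem, however, does not require $X$ to be constant. This leads to the following problem:

$$
\begin{array}{rl}
\text{Find} & \text{a random } n\times d \text{ configuration } X,\\
\text{such that} & \mathbb E\,XX^T=R,\\
\text{with} & d \text{ as small as possible.}
\end{array} \tag{3}
$$

We call the least such $d$ the *factor number* $d^*(R)$. Theorem 1 shows that it is the least number of factors with which (2) can approach (1) in law. In the worst case it is about $\sqrt{2n}$. Our main results give conditions under which it does not grow with $n$ at all.

(i) If $R$ is positive definite with nonnegative partial correlations, then $d^*(R)=1$ (Theorem 2).

(ii) If every block $(r_{ij})_{i\le k<j}$ has rank at most $p$, then $d^*(R)\le p+1$. The bound is attained for every $p$ (Theorem 3).

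(iii) Let $R^{\circ k}$ denote the entrywise $k$th power. If $R^{\circ2}\preceq\kappa R$ and $R^{\circ3}\preceq\kappa R$, then $d^*(R)\le35\kappa$. Linear growth in $\kappa$ is necessary (Theorem 4).

(iv) Let $r_{ij}=\rho(t_i,t_j)$, where $\rho$ is a nondegenerate correlation surface on a compact maturity range, of class $C^2$ up to the diagonal and with a kink along it. Then $d^*(R)$ is bounded uniformly over all grids $t_1,\dots,t_n$ (Theorem 5).

In case (iv), constant loadings need all $n$ factors for an exact fit. We also show that both parametric forms used by Pietersz & Groenen have factor number one at the parameter values that they quote.

These results do not concern the nearest matrix of rank $d$. The instantaneous correlation in (2) still has rank at most $d$, and only its average equals $R$.

We begin with earlier work. Section 3 links problem (3) to prices, Section 4 proves the three bounds, and Section 5 applies them to interest rates. Section 6 concludes.

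## 2 Literature Review

Four lines of work are related to problem (3).

First, there is rank reduction with constant loadings. Besides majorization, methods include Lagrange multipliers (Zhang & Wu 2003), geometric optimization (Grubišić & Pietersz 2007) and penalization (Gao & Sun 2010). All of them approximate $R$ by a single low-rank matrix. Joshi (2006) improves the fit at low cost by adding an independent Brownian motion for each rate.

Second, the number of factors needed for Bermudan swaptions was debated by Longstaff, Santa-Clara & Schwartz (2001) and Andersen & Andreasen (2001). It is well known that time-dependent volatilities decorrelate terminal rates even in a one-factor model, see Rebonato (2002). In (2) the volatilities are prescribed at every instant, so that only the directions of the loadings are free.

Third, the convex hull of the low-rank correlation matrices has been studied in convex geometry. The extreme correlation matrices have exactly the ranks $r$ with $r(r+1)/2\le n$ (Grone, Pierce & Watkins 1990), which gives the worst case mentioned above. For $d=1$ the hull is the cut polytope (Deza & Laurent 1997). Bochner's theorem gives $d^*\le2$ for continuous stationary correlation functions on the line. E.-Nagy, Laurent & Varvitsiotis (2012, 2014) consider matrices specified only on the edges of a graph. They prove that membership of the hull is NP-hard and bound the required rank in terms of the graph. Wu (2026) uses the ranks of off-diagonal blocks of a *cost* matrix to study low-rank semidefinite optimization. Our conditions are on $R$ itself, and all of its entries are matched.

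Fourth, we borrow three devices.

- Qaqish (2003) generates binary variables whose conditional means are linear in their predecessors. This works only when those means stay in range. Theorem 2 shows that, for a large class of matrices, some ordering of the variables guarantees this.
- Theorem 3 uses the predictor spaces of stochastic realization theory (Akaike 1975).
- Theorem 4 follows Krivine (1979) in distorting a Gaussian correlation matrix before mapping to the sphere. Briët, de Oliveira Filho & Vallentin (2014) developed this method for rank $d$ and obtained the target entries up to a shrinkage factor. We use a different map to the sphere, whose kernel is analytic well beyond the unit disc. This allows an exact fit for matrices with arbitrarily large condition number.

To our knowledge, Theorems 2–5 are new.

## 3 Time Averaging

Let $\mathcal H_d$ be the convex hull of the $n\times n$ correlation matrices of rank at most $d$. This set is compact. Hence (3) is solvable in dimension $d$ if and only if $R\in\mathcal H_d$. In that case $R$ is also a finite convex combination $\sum_a\pi_aX_aX_a^T$.

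Fix dates $0=T_0<\dots<T_L$. We make the following assumptions.

- The coefficients $b$ and $D$ depend on time only through the period $(T_{l-1},T_l]$, and $D$ is invertible in the first period.
- The drift $b(z,C)$ is affine in the correlation matrix $C$. It is bounded, and so are its $z$-derivatives of each order.

The LIBOR market model under the spot measure is of this type. With accrual fractions $\tau_j$, its drift is

$$
b_i(z,C)=-\tfrac12\sigma_i^2+\sigma_i\sum_{j\le i}c_{ij}\sigma_j\frac{\tau_je^{z_j}}{1+\tau_je^{z_j}}, \tag{4}
$$

where $\sigma_j=0$ once rate $j$ has been fixed.

Payoffs are expressed in units of the numeraire. A European claim pays $f(z(T_1),\dots,z(T_L))$. A Bermudan claim pays $f_l(z(T_1),\dots,z(T_l))$ if exercised at $T_l$. For a Bermudan swaption under the spot measure, the $f_l$ are bounded and Lipschitz.

Divide the periods into cells of length at most $h$. A solution of (3) gives two schedules for $X(t)$. The *cyclic schedule* uses $X_a$ during a fraction $\pi_a$ of every cell. The *random schedule* makes an independent draw of $X$ just after the start of each cell and uses it throughout the cell.

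**Theorem 1 (Replication)** *Under the assumptions above, the following hold.*

*(i) Let $R\in\mathcal H_d$ and let $b$ be independent of $z$. Under the cyclic schedule, for any $h$, the law of $(z(T_1),\dots,z(T_L))$ is the same in (1) and (2). European and Bermudan claims with integrable payoffs have the same values in both models.*

*(ii) Let $R\in\mathcal H_d$ and use either schedule. The pricing error of a European claim is $O(h)$ if $f$ and its derivatives up to order four are bounded and continuous. For European and Bermudan claims with bounded, uniformly continuous payoffs, the error tends to zero with $h$.*

*(iii) Suppose that, for some sequence of $d$-factor models (2) with predictable configurations and the same initial value as (1), $z(t)$ converges in law to that of (1) for every $t\le T_1$. Then $R\in\mathcal H_d$.*

*Proof:* (i) In both models the increment of $z$ over a period of length $\Delta$ is independent of the past. It is Gaussian with mean $\Delta\, b(R)$ and covariance $\Delta\, DRD$. The laws therefore agree, and so do the backward recursions for Bermudan values.

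(ii) We use the weak error argument of Talay & Tubaro (1990). Fix a period $(T,T']$ and a function $\phi$ with bounded $C^4$ norm. Let $\mathcal L_C$ be the generator when the instantaneous correlation is $C$, and let $u(t,z)$ be the conditional expectation of $\phi(z(T'))$ in the full model. The noise is additive and the drift is smooth. Hence the $z$-derivatives of $u$ up to order four are bounded by a constant times $\|\phi\|_{C^4}$, and $\partial_tu+\mathcal L_Ru=0$.

Put $v_C=(\mathcal L_C-\mathcal L_R)u$ and $C(t)=X(t)X(t)^T$. In model (2), Itô's formula gives

$$
\mathbb E[\phi(z(T'))\mid\mathcal F_T]-u(T,z(T))=\mathbb E\Big[\int_T^{T'}v_{C(t)}(t,z(t))\,dt\;\Big|\;\mathcal F_T\Big].
$$

Consider a cell starting at $s$, and condition on $\mathcal F_s$ and on the loadings used in that cell. The function $v_C$ has one bounded time derivative and two bounded space derivatives. By Itô's formula, replacing $(t,z(t))$ by $(s,z(s))$ changes the expected integrand by $O(h)$. After this replacement the integral over the cell has mean zero given $\mathcal F_s$, because $v_C$ is affine in $C$ and $v_R=0$. Summing over the cells, we get

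$$
\big|\mathbb E[\phi(z(T'))\mid\mathcal F_T]-u(T,z(T))\big|\le \text{const}\cdot h\,\|\phi\|_{C^4}. \tag{5}
$$

Backward induction over the dates proves the first claim.

For bounded, uniformly continuous payoffs, the value functions of the full model at the dates $T_l$ are also bounded and uniformly continuous. They are therefore uniform limits of functions with bounded $C^4$ norm. For these value functions the left side of (5) tends to zero uniformly. Taking the maximum with an exercise value does not increase a uniform error, so backward induction proves the second claim.

(iii) In each model, $y=D^{-1}(z(t)-z(0))$ equals $\int_0^tX\,dw$ plus a term bounded by a constant times $t$. Each coordinate of the integral is a standard Brownian motion, so the fourth moments of $y$ are uniformly bounded and its second moments converge. Moreover, $t^{-1}\mathbb E\,yy^T$ is within $O(\sqrt t)$ of

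$$
t^{-1}\,\mathbb E\int_0^tX(s)X(s)^T\,ds\in\mathcal H_d .
$$

In the full model it is within $O(\sqrt t)$ of $R$. Letting $t\downarrow0$ gives $R\in\mathcal H_d$. □

The cyclic schedule may use as many as $n(n-1)/2+1$ configurations per cell. For simulation, the random schedule is the relevant one.

## 4 The Constructions and Their Analysis

We now solve (3) under three different conditions on $R$. In each case we also show that the result cannot be substantially improved.

### 4.1 One Factor

Let $R$ be positive definite with inverse $Q=(q_{ij})$. The partial correlation of variables $i\ne j$ given all others is $p_{ij}=-q_{ij}/\sqrt{q_{ii}q_{jj}}$. Let $|P|$ be the matrix with off-diagonal entries $|p_{ij}|$ and zero diagonal.

Gaussian models in which $|P|$ has spectral radius below one are called walk-summable (Malioutov, Johnson & Willsky 2006). They include all models with nonnegative partial correlations, which Agrawal, Roy & Uhler (2022) advocate for asset returns.

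A one-factor configuration is a vector of signs. Algorithm 1 generates it by letting each variable copy an earlier one at random, in an order determined by $R$.

---

**Algorithm 1** Random signs with correlation matrix $R$.

*Preparation.* Set $Q:=R^{-1}$ and $J:=\{1,\dots,n\}$. For $k=n,n-1,\dots,1$:

1. Choose $i\in J$ with $\sum_{j\in J\setminus\{i\}}|q_{ij}|<q_{ii}$. Set $i_k:=i$ and remove $i$ from $J$.
2. Store $\beta_{ij}:=-q_{ij}/q_{ii}$ for $j\in J$.
3. Replace $q_{jl}$ by $q_{jl}-q_{ij}q_{il}/q_{ii}$ for $j,l\in J$.

*Draw.* For $k=1,\dots,n$, put $i:=i_k$ and make the following choice independently of the past. For each $j\in\{i_1,\dots,i_{k-1}\}$, set $x_i:=\operatorname{sgn}(\beta_{ij})\,x_j$ with probability $|\beta_{ij}|$. With the remaining probability, let $x_i$ be a fair random sign.

---

**Theorem 2 (One factor)** *Let $R$ be a positive definite correlation matrix for which $|P|$ has spectral radius less than $1$. This holds in particular if all partial correlations are nonnegative. Then Algorithm 1 is well defined and $\mathbb E\,x_ix_j=r_{ij}$ for all $i,j$. Thus $d^*(R)=1$. The threshold $1$ cannot be increased.*

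*Proof:* Let $M(Q)$ have diagonal entries $q_{ii}$ and off-diagonal entries $-|q_{ij}|$. It is congruent to $I-|P|$, so the hypothesis says that $M(Q)\succ0$. If the partial correlations are nonnegative, then $M(Q)=Q$ and the hypothesis holds.

We use induction on $n$, the case $n=1$ being trivial. Since $\mathbf 1^TM(Q)\mathbf 1>0$, some row $i$ of $M(Q)$ has a positive sum. Thus step 1 is possible, and $\sum_j|\beta_{ij}|<1$.

Step 3 produces the Schur complement $Q'$, which is the inverse of $R$ with row and column $i$ deleted. Let $M'\succ0$ be the corresponding Schur complement of $M(Q)$. The matrices $M(Q')$ and $M'$ have the same diagonal, and for $j\ne l$,

$$
M(Q')_{jl}=-\Big|q_{jl}-\frac{q_{ij}q_{il}}{q_{ii}}\Big|\ \ge\ -|q_{jl}|-\frac{|q_{ij}q_{il}|}{q_{ii}}=M'_{jl}.
$$

For $v\neq0$, with entrywise absolute value $|v|$, it follows that

$$
v^TM(Q')v\ \ge\ |v|^TM(Q')|v|\ \ge\ |v|^TM'|v|\ >\ 0 .
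$$

By induction, the signs $x_j$ with $j\ne i$ have the required correlations. For $l\ne i$, entry $(i,l)$ of $QR=I$ reads $r_{il}=\sum_{j\ne i}\beta_{ij}r_{jl}$. By construction the right side equals $\mathbb E\,x_ix_l$.

For the last claim, take $n=3$ and all correlations equal to $r\in(-\frac12,-\frac13)$. The spectral radius of $|P|$ is $2|r|/(1+r)$, which tends to $1$ as $r\uparrow-\frac13$. Signs with these correlations would satisfy $\mathbb E(x_1+x_2+x_3)^2=3+6r<1$. This is impossible because the sum is an odd integer. □

The preparation costs $O(n^3)$ operations. With alias tables for the discrete choices, a draw costs $O(n)$. Since $c_{ij}=x_ix_j$, the drift (4) becomes a running sum. A time step of the random schedule therefore costs $O(n)$, even if $R$ and $R^{-1}$ are both dense.

We note two consequences. First, let $R=BB^T+\Sigma R'\Sigma$, where $B$ has $k$ columns, $\Sigma$ is diagonal and $R'$ satisfies Theorem 2 with signs $x$. Appending the column $\Sigma x$ to $B$ shows that $d^*(R)\le k+1$. Second, $\mathcal H_1$ is the set of attainable Kendall's tau matrices (McNeil, Nešlehová & Smith 2022). Every matrix covered by Theorem 2 is therefore the Kendall matrix of some copula.

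### 4.2 The Off-Diagonal Rank

Define the *off-diagonal rank* of $R$ as the largest rank of the blocks $(r_{ij})_{i\le k<j}$, $1\le k<n$. For rates ordered by maturity, it counts the linear combinations of the short rates that are needed to predict the long ones. It can be far below the rank. For example, a correlation function that is a linear combination of $p$ exponentials in $|t_i-t_j|$ has off-diagonal rank at most $p$ on every grid.

**Theorem 3 (Off-diagonal rank)** *If a correlation matrix $R$ has off-diagonal rank at most $p$, then $d^*(R)\le p+1$. For every $p\ge1$, equality holds for some positive definite $R$.*

*Proof:* Let $u_1,\dots,u_n$ be unit vectors with Gram matrix $R$. Let $\Pi_k$ be the orthogonal projection onto the span of $u_1,\dots,u_k$, with $\Pi_0=0$, and put

$$
V_k=\operatorname{span}\{\Pi_ku_j:\ j>k\}.
$$

A vector in the range of $\Pi_k$ is determined by its scalar products with $u_1,\dots,u_k$. Hence $\dim V_k$ is the rank of the $k$th block, which is at most $p$.

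Let $e_k$ be a unit vector spanning the range of $\Pi_k-\Pi_{k-1}$, or zero if that range is trivial. Put $E_k=V_{k-1}\oplus\mathbb Re_k$. For $j\ge k$,

$$
\Pi_ku_j=\Pi_{k-1}u_j+\langle u_j,e_k\rangle e_k\in E_k. \tag{6}
$$

In particular, $u_k\in E_k$ and $V_k\subseteq E_k$.

We define random linear isometries $S_k:E_k\to\mathbb R^{p+1}$ recursively. On $V_{k-1}$, let $S_k$ agree with $S_{k-1}$. If $e_k\ne0$, choose by a fixed rule a unit vector $\omega_k$ orthogonal to $S_{k-1}V_{k-1}$. This is possible because that space has dimension at most $p$. Set $S_ke_k=\epsilon_k\omega_k$, where $\epsilon_k$ is a new fair sign.

The vectors $x_k=S_ku_k$ have unit length. By (6), for fixed $j$ the sequence $S_k\Pi_ku_j$, $k\le j$, is a martingale that ends at $x_j$. Therefore, for $i<j$,

$$
\mathbb E\langle x_i,x_j\rangle=\mathbb E\langle S_iu_i,S_i\Pi_iu_j\rangle=\langle u_i,\Pi_iu_j\rangle=r_{ij}.
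$$

For sharpness, let $v_1,\dots,v_{p+1}$ be the standard basis of $\mathbb R^{p+1}$. Form a matrix $U$ from the rows $v_a$ and $(v_a+v_{a'})/\sqrt2$, $a<a'$. List first those orthogonal to $v_1$, then $(v_1+v_2)/\sqrt2$, and then the rest, which are orthogonal to $v_2$. Wherever the list is cut, one side lies in a hyperplane. So $R_0=UU^T$ has off-diagonal rank at most $p$.

A correlation matrix that occurs with positive weight in an average equal to $R_0$ has its range inside that of $U$. It is thus $UAU^T$ for a symmetric $A$, and its unit diagonal forces $A=I$. Since $R_0$ has rank $p+1$, we get $R_0\notin\mathcal H_p$. For small $\eta>0$, the positive definite matrix $(1-\eta)R_0+\eta I$ is also outside the closed set $\mathcal H_p$, and it has the same off-diagonal rank. □

### 4.3 A Bound for General Matrices

The preceding conditions restrict the partial correlations or require exact ranks. The next bound applies to every positive definite matrix, and it changes by a bounded factor when $R$ is replaced by a matrix lying between two fixed positive multiples of $R$.

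**Theorem 4 (Dimension-free bound)** *Let $R$ be a correlation matrix with*

$$
R^{\circ2}\preceq\kappa R,\qquad R^{\circ3}\preceq\kappa R. \tag{7}
$$

*Then $d^*(R)\le35\kappa$. Conversely, for every $\kappa>2$ there is a positive definite correlation matrix that satisfies (7) and has $d^*(R)\ge(\kappa-2)/9$.*

For positive definite $R$, the least $\kappa$ is found from two generalized eigenvalue problems. It is at most the condition number, because $R^{\circ k}\preceq\lambda_{\max}(R)I$, but it can be much smaller.

Consider, for instance, $K=(e^{-|t_i-t_j|})$, whose condition number is unbounded as the grid is refined. The Fourier transform $2k/(k^2+\omega^2)$ of $e^{-k|t|}$ is at most $k$ times that of $e^{-|t|}$, so $K^{\circ k}\preceq kK$. By the Schur product theorem, any correlation matrix with $c_1K\preceq R\preceq c_2K$ then satisfies (7) with $\kappa=3c_2^3/c_1$.

The construction wraps Gaussian vectors around a sphere. For $g\in\mathbb R^m$ and $\alpha>0$, define the unit vector

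$$
F(g)=\Big(\cos(\alpha\|g\|),\ \sin(\alpha\|g\|)\frac{g}{\|g\|}\Big)\in\mathbb R^{m+1}.
$$

Unlike $g/\|g\|$, this map has no singularity at the origin. Its smoothness yields the geometric decay in the following lemma, which is proved in Appendix A.

**Lemma 1 (The kernel of $F$)** *For each $m\ge6$ there are $\alpha>0$ and numbers $a_k\ge0$ with $\sum_{k\ge1}a_k=1$ such that the following holds. If $g,g'$ are jointly Gaussian standard vectors in $\mathbb R^m$ with $\mathbb E\,g\,g'^T=tI$, then*

$$
\mathbb E\langle F(g),F(g')\rangle=\sum_{k\ge1}a_kt^k .
$$

*Moreover, $a_{2j}\le(4.5/m)^j$ and $a_{2j+1}\le(2/m)^j$ for all $j\ge1$.*

*Proof of Theorem 4:* The diagonal of (7) shows that $\kappa\ge1$. Take $m=\lceil32.5\kappa\rceil$, so that $m\ge33$ and $m+1\le35\kappa$. Lemma 1 gives

$$
(a_{2j}+a_{2j+1})\,\kappa^j\le5^{-j}\quad(j\ge1),\qquad a_1\ge1-\sum_{j\ge1}5^{-j}=\tfrac34 . \tag{8}
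$$

We look for a correlation matrix $C$ with $\sum_ka_kC^{\circ k}=R$. Equivalently, we look for a fixed point of

$$
\Phi(C)=\frac1{a_1}\Big(R-\sum_{k\ge2}a_kC^{\circ k}\Big).
$$

Let $\mathcal C$ be the set of correlation matrices $C$ with $C\preceq R/a_1$. It is closed and contains $R$. We claim that $\Phi$ maps $\mathcal C$ into itself.

By the Schur product theorem and (7), for $k\ge1$,

$$
R^{\circ(k+2)}=R^{\circ(k-1)}\circ R^{\circ3}\preceq\kappa R^{\circ k}.
$$

Hence both $R^{\circ 2j}$ and $R^{\circ(2j+1)}$ are at most $\kappa^jR$ for $j\ge 1$. For $C\in\mathcal C$, the same theorem gives $0\preceq C^{\circ k}\preceq(4/3)^kR^{\circ k}$. With (8) we obtain

$$
0\preceq\sum_{k\ge2}a_kC^{\circ k}\preceq\sum_{j\ge1}5^{-j}\Big(\frac43\Big)^{2j+1}R=\frac{64}{87}\,R .
$$

Thus $0\preceq\Phi(C)\preceq R/a_1$. The diagonal of $\Phi(C)$ is one because $\sum_ka_k=1$. This proves the claim.

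Entries of correlation matrices lie in $[-1,1]$. In the maximum entry norm, the Lipschitz constant of $\Phi$ on $\mathcal C$ is therefore at most

$$
\frac1{a_1}\sum_{k\ge2}ka_k\le\frac43\sum_{j\ge1}\Big[2j\Big(\frac{3}{22}\Big)^j+(2j+1)\Big(\frac2{33}\Big)^j\Big]<0.8 .
$$

So the iterates of $\Phi$, started at $R$, converge to a fixed point $C\in\mathcal C$. Let $g_1,\dots,g_n$ be the rows of an $n\times m$ matrix with independent $N(0,C)$ columns, and put $x_i=F(g_i)$. By Lemma 1, $\mathbb E\langle x_i,x_j\rangle=\sum_ka_kc_{ij}^k=r_{ij}$. Hence $d^*(R)\le m+1\le35\kappa$.

We turn to the lower bound. Put $\varepsilon=1/\kappa$ and $c=(1-\varepsilon)/2$. Index a matrix $R_N$ by the two-element subsets of $\{1,\dots,N\}$. Let its entries be $1$ on the diagonal, $c$ for pairs that share one element, and $0$ for disjoint pairs.

This matrix is $\varepsilon I$ plus $1-\varepsilon$ times the Gram matrix of the vectors $(v_i+v_j)/\sqrt2$, where the $v_i$ are orthonormal. Hence $R_N\succeq\varepsilon I$, and

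$$
R_N^{\circ k}=c^{k-1}R_N+(1-c^{k-1})I\preceq\kappa R_N .
$$

So (7) holds. It suffices to show that $d\ge(\kappa-2)/9$ whenever $R_N\in\mathcal H_d$ for all $N$.

Let $x_{ij}\in\mathbb R^d$ be random unit vectors that realize $R_N$, and put $y_i=(N-1)^{-1}\sum_{j\ne i}x_{ij}$. Then $\|y_i\|\le1$. For $i\ne j$, counting overlapping pairs gives, up to errors $O(1/N)$,

$$
\mathbb E\|y_i\|^2=c,\qquad\mathbb E\langle x_{ij},y_i\rangle=c,\qquad\mathbb E\langle y_i,y_j\rangle=0 . \tag{9}
$$

Thus $\mathbb E\|x_{ij}-y_i-y_j\|^2=1-2c+O(1/N)=\varepsilon+O(1/N)$.

Let $G$ be the $N\times N$ matrix with entries $\|y_i+y_j\|^2-1$. We have $|G_{ii}|\le3$, and $|G_{ij}|\le3\|x_{ij}-y_i-y_j\|$ for $i\ne j$. Therefore

$$
N^{-2}\,\mathbb E\|G\|_F^2\le9\varepsilon+O(1/N).
$$

Centring the rows and columns of $G$ does not increase its Frobenius norm. It produces twice the Gram matrix of the vectors $y_i-\bar y$, where $\bar y$ is the mean of the $y_i$. That matrix is positive semidefinite of rank at most $d$, so

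$$
\|G\|_F^2\ge\frac4d\Big(\sum_i\|y_i-\bar y\|^2\Big)^2 .
$$

By (9), $N^{-1}\sum_i\|y_i-\bar y\|^2$ has mean $c+O(1/N)$. Applying Jensen's inequality and letting $N\to\infty$, we find $4c^2/d\le9\varepsilon$. Hence $d\ge(\kappa-1)^2/(9\kappa)\ge(\kappa-2)/9$. □

## 5 Interest Rate Correlations

We first treat general correlation surfaces and then the standard parametric forms.

### 5.1 Surfaces with a Kink

Scale the maturities to $[0,1]$. A *correlation surface* is a symmetric function $\rho$ on $[0,1]^2$ for which every matrix $(\rho(t_i,t_j))$ is a correlation matrix. We assume that $\rho$ is $C^2$ on the closed triangle $\{s\le t\}$, with partial derivatives $\rho_1,\rho_2,\rho_{12}$ there.

The *kink* of $\rho$ is $\theta(t)=\rho_1(t,t)-\rho_2(t,t)$. A positive kink means that neighbouring rates decorrelate at first order in their distance, as they do under $e^{-\beta|s-t|}$. For $(y,\phi)\in\mathbb R\oplus L^2[0,1]$, put

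$$
\mathcal Q_\rho(y,\phi)=y^2+2y\int\rho_2(0,u)\phi(u)\,du+\int\theta(u)\phi(u)^2\,du+\iint\rho_{12}(u\wedge v,u\vee v)\phi(u)\phi(v)\,du\,dv .
$$

By identity (10) below, this is the variance of $y\,\xi(0)+\int\phi\,d\xi$ for a process $\xi$ with covariance $\rho$. We call $\rho$ *nondegenerate* if $\mathcal Q_\rho(y,\phi)>0$ whenever $(y,\phi)\ne0$. In other words, no nonzero combination of this kind is riskless.

**Theorem 5 (Finitely many factors for all grids)** *Let $\rho$ be a nondegenerate correlation surface that is $C^2$ on the closed triangle and has $\theta>0$ on $[0,1]$. Then there is a finite $d$, depending only on $\rho$, such that $(\rho(t_i,t_j))\in\mathcal H_d$ for every $n$ and all $t_1,\dots,t_n\in[0,1]$.*

*Proof:* For $s\le t$,

$$
\rho(s,t)=1+\int_0^s\rho_2(0,u)\,du+\int_0^t\rho_2(0,u)\,du+\int_0^s\theta(u)\,du+\int_0^s\!\!\int_0^t\rho_{12}(u\wedge v,u\vee v)\,dv\,du .
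$$

Indeed, the two sides agree at $s=0$ and have the same derivative in $s$. Hence, for $R=(\rho(t_i,t_j))$ and $c\in\mathbb R^n$,

$$
c^TRc=\mathcal Q_\rho\Big(\sum_ic_i,\ \sum_ic_i1_{[0,t_i]}\Big). \tag{10}
$$

The same identity holds for $R^{\circ2}$ and $R^{\circ3}$, with the surfaces $\rho^2$ and $\rho^3$. Their forms have bounded coefficients, so both are at most $M\|(y,\phi)\|^2$ for some $M$.

The self-adjoint operator associated with $\mathcal Q_\rho$ is the sum of the invertible operator $(y,\phi)\mapsto(y,\theta\phi)$ and a compact operator. By nondegeneracy it is positive and injective. By the Fredholm alternative it is invertible, so $\mathcal Q_\rho(y,\phi)\ge\delta\|(y,\phi)\|^2$ for some $\delta>0$.

Thus (7) holds with $\kappa=M/\delta$ on every grid, and Theorem 4 applies. □

The hypotheses hold for $(1-\eta)\rho_0+\eta e^{-\beta|s-t|}$, where $0<\eta\le1$, $\beta>0$ and $\rho_0$ is *any* correlation surface that is $C^2$ on the triangle. Indeed, the form and the kink of $\rho_0$ are nonnegative, so it is enough to check that the exponential surface is nondegenerate. Its process satisfies $d\xi=-\beta\xi\,dt+\sqrt{2\beta}\,dB$ for a Brownian motion $B$. A riskless combination must therefore satisfy $\phi(u)=\beta\int_u^1e^{-\beta(v-u)}\phi(v)\,dv$. This Volterra equation forces $\phi=0$, and then $y=0$.

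Smoother surfaces are easier to approximate with constant loadings, but they can be impossible to match exactly. Total positivity, which Lord & Pelsser (2007) use to explain level, slope and curvature, does not prevent this.

**Proposition 1 (The kink cannot be dropped)** *There is an analytic, totally positive, nondegenerate correlation surface whose matrices have unbounded factor number.*

*Proof:* Put $\lambda_k=2^{-k}$ for $k\ge1$, and define

$$
v(t)=(2^{-k}e^{\lambda_kt})_{k\ge1}\in\ell^2,\qquad N(t)=\|v(t)\|,\qquad\rho(s,t)=\frac{\langle v(s),v(t)\rangle}{N(s)N(t)} .
$$

This surface is analytic. It is totally positive by the Cauchy–Binet formula, because the kernel $e^{\lambda t}$ is.

Suppose that $\mathcal Q_\rho(y,\phi)=0$. Then the functional $\Lambda f=yf(0)+\int\phi f'$ annihilates each $e^{\lambda_kt}/N(t)$. The entire function $\lambda\mapsto\Lambda(e^{\lambda t}/N)$ has zeros accumulating at $0$, so it vanishes identically. Differentiating in $\lambda$ and using the density of polynomials in $C^1[0,1]$, we get $\Lambda=0$. Hence $\rho$ is nondegenerate.

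We shall use the uniqueness of the Laplace transform in the following form. If a series $\sum_jc_je^{\mu_jt}$, with distinct bounded exponents and summable coefficients, vanishes at all rational $t\in[0,1]$, then all $c_j$ are zero. In particular, the vectors $v(t)$ with $t$ rational span a dense subspace of $\ell^2$.

Suppose that all matrices of $\rho$ lie in $\mathcal H_d$. By compactness of the set of probability measures on a countable product of spheres, there are random unit vectors $x(t)\in\mathbb R^d$, indexed by the rationals in $[0,1]$, with $\mathbb E\langle x(s),x(t)\rangle=\rho(s,t)$. The map $v(t)\mapsto N(t)x(t)$ extends to a linear isometry from $\ell^2$ into the square-integrable random vectors. Let $\xi_k$ be the images of the standard basis vectors.

Almost surely, $\sum_k2^{-k}\|\xi_k\|<\infty$ and $N(t)x(t)=\sum_k2^{-k}e^{\lambda_kt}\xi_k$ for all rational $t$. Taking squared lengths gives

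$$
\sum_{k,l}2^{-k-l}\big(\langle\xi_k,\xi_l\rangle-\delta_{kl}\big)e^{(\lambda_k+\lambda_l)t}=0 .
$$

The exponents $\lambda_k+\lambda_l$ with $k\le l$ are distinct. So the $\xi_k$ almost surely form an infinite orthonormal sequence in $\mathbb R^d$, which is impossible. □

### 5.2 Parametric Forms

The exponential matrices $(e^{-|s_i-s_j|})$ with $s_1<\dots<s_n$ include those of Schoenmakers & Coffey (2003). Their inverses are tridiagonal with nonpositive off-diagonal entries, so they lie in $\mathcal H_1$. This case is classical: the signs can be taken to form a Markov chain (see Chaganty & Joe 2006). By convexity, $\mathcal H_1$ also contains Rebonato's form $r_\infty+(1-r_\infty)e^{-\beta|t_i-t_j|}$ for $0\le r_\infty\le1$ and $\beta>0$.

The other form used by Pietersz & Groenen is that of De Jong, Driessen & Pelsser (2004). For $0<t_1<\dots<t_n$ and $i<j$, it reads

$$
r_{ij}=\exp\Big\{-\gamma_1(t_j-t_i)-\gamma_2(t_j-t_i)t_j^{-\gamma_3}-\gamma_4\big(\sqrt{t_j}-\sqrt{t_i}\big)\Big\}. \tag{11}
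$$

**Proposition 2 (The form of De Jong, Driessen & Pelsser)** *Let $\gamma_2\ge0$ and $\gamma_3>0$, and suppose that*

$$
A(t)=\gamma_1t+\gamma_4\sqrt t+\tfrac12\gamma_2(t-t_1)t^{-\gamma_3}
$$

*is nondecreasing along the grid. Then (11) has factor number one. This applies, for $t_i=i$ and every $n$, to the estimates $(\gamma_1,\gamma_2,\gamma_3,\gamma_4)=(0,\,0.480,\,1.511,\,0.186)$.*

*Proof:* Give the intervals $(u,v)$ with $t_1<u<v$ the measure $\nu$ with density $\frac12\gamma_2\gamma_3v^{-\gamma_3-1}$. For $t_1\le s<t$, the intervals that contain exactly one of $s$ and $t$ have measure

$$
\psi(s,t)=\tfrac12\gamma_2\big[(s-t_1)(s^{-\gamma_3}-t^{-\gamma_3})+(t-s)t^{-\gamma_3}\big].
$$

Comparison with (11) shows that $r_{ij}=e^{-\psi(t_i,t_j)}\,e^{-(A(t_j)-A(t_i))}$.

Draw a Poisson process of intervals with intensity $\nu/2$. Let $x_i=-1$ if $t_i$ lies in an odd number of them, and $x_i=1$ otherwise. Then $\mathbb E\,x_ix_j=e^{-\psi(t_i,t_j)}$. Since $A$ is nondecreasing, the second factor is an exponential matrix or a limit of such matrices. Multiplying $x$ entrywise by independent signs that realize it gives (11).

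For the stated estimates and $t_1=1$,

$$
2\sqrt t\,A'(t)=0.186+0.480\,t^{-1.011}\,(1.511/t-0.511).
$$

The last term is nonnegative for $t\le2.9$ and exceeds $-0.09$ for $t\ge2.9$. Hence $A'>0$. □

## 6 Conclusions

With time-dependent loadings and exact volatilities, the number of factors that a model needs is the factor number of its correlation matrix, which can be far below the rank. It equals one for positive definite matrices with nonnegative partial correlations. It exceeds the off-diagonal rank by at most one. For a nondegenerate surface that is $C^2$ up to a kinked diagonal, it stays bounded as rates are added. In these cases a bounded number of factors removes the pricing error of rank reduction, exactly for state-independent drifts and in the limit of Theorem 1(ii) for the LIBOR market model.

The constant in Theorem 4 is too large to beat the bound $\sqrt{2n}$ at the sizes used in practice, where Theorems 2 and 3 are the usable constructions. We have not run numerical experiments. The step size at which the random schedule outperforms the best constant configuration remains to be determined.

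## A Proof of Lemma 1

Decompose $F$ along the eigenspaces of the Ornstein–Uhlenbeck operator $-\Delta+g\cdot\nabla$ in Gaussian $L^2$. Let $a_k$ be the squared norm of the component with eigenvalue $k$. Mehler's formula gives $\mathbb E\langle F(g),F(g')\rangle=\sum_{k\ge0}a_kt^k$. Since $F$ has unit length, $\sum_{k\ge0}a_k=1$.

We first choose $\alpha$ so that $a_0=0$. By symmetry, $a_0=(\mathbb E\cos(\alpha\|g\|))^2$. We have $\cos x\le1-x^2/2+x^4/24$, $\mathbb E\|g\|^2=m$ and $\mathbb E\|g\|^4=m(m+2)$. At $\alpha^2=3/m$ these give

$$
\mathbb E\cos(\alpha\|g\|)\le-\frac18+\frac3{4m}\le0 .
$$

At $\alpha=0$ the expectation is $1$. We may therefore fix $\alpha$ with $0<\alpha^2\le3/m$ and $a_0=0$.

Next put $u=\|g\|^2/2$, $c(x)=\cos\sqrt x$ and $s(x)=\sin\sqrt x/\sqrt x$. Then

$$
F(g)=\big(c(2\alpha^2u),\ \alpha\, s(2\alpha^2u)\,g\big).
$$

Induction and integration by parts give

$$
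s^{(j)}(x)=\frac{(-1)^j}{4^jj!}\int_0^1(1-v^2)^j\cos(v\sqrt x)\,dv .
$$

Thus $|s^{(j)}|$ attains its maximum over $x\ge0$ at $x=0$. The same holds for $|c^{(j)}|$, because $c'=-s/2$. The Taylor series at zero now yield

$$
|c^{(j)}(x)|\le\frac{j!}{(2j)!}\le2^{-j},\qquad|s^{(j)}(x)|\le\frac{j!}{(2j+1)!}\le6^{-j}\qquad(x\ge0). \tag{12}
$$

Let $U_\nu$ have the gamma distribution with shape $\nu\ge1$ and scale one. The Laguerre polynomials $L_j^{(\nu-1)}$ form an orthogonal basis for this distribution. Their squared norms are $h_j=\nu(\nu+1)\cdots(\nu+j-1)/j!\le\nu^j$. For a bounded function $f$ with bounded derivatives, Rodrigues' formula and $j$ integrations by parts give

$$
\mathbb E\big[f(U_\nu)L_j^{(\nu-1)}(U_\nu)\big]=(-1)^jh_j\,\mathbb Ef^{(j)}(U_{\nu+j}).
$$

The $j$th Laguerre component of $f$ therefore has squared norm at most

$$
\nu^j\sup_{x\ge0}|f^{(j)}(x)|^2. \tag{13}
$$

By the Laguerre differential equation, $L_j^{(m/2-1)}(u)$ is an Ornstein–Uhlenbeck eigenfunction with eigenvalue $2j$. Likewise, the coordinates of $L_j^{(m/2)}(u)\,g$ are eigenfunctions with eigenvalue $2j+1$. Moreover, $u$ is distributed as $U_{m/2}$, and $\mathbb E[\|g\|^2f(u)]=m\,\mathbb Ef(U_{m/2+1})$.

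We apply (12) and (13) to the first coordinate of $F$ with $\nu=m/2$, and to the remaining coordinates with $\nu=m/2+1$. For $j\ge1$ and $m\ge6$, this gives

$$
a_{2j}\le\Big(\frac m2\Big)^j\frac{(2\alpha^2)^{2j}}{4^j}\le\Big(\frac{4.5}m\Big)^j
$$

and

$$
a_{2j+1}\le m\alpha^2\Big(\frac{m+2}2\Big)^j\frac{(2\alpha^2)^{2j}}{36^j}\le3\Big(\frac{m+2}{2m^2}\Big)^j\le\Big(\frac2m\Big)^j. \qquad\square
$$
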